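# Minimizing the number of tardy jobs on a single machine: nearly shortest master sequences for arbitrary time windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master sequence for $1|r_j|\sum U_j$ is a list of the $n$ jobs in which repetitions are allowed. It is dominant if it contains an optimal sequence of on-time jobs for all numerical data having a given order of release dates and due dates. Briand and Ourari proved that their master-pyramid sequence is dominant when all pyramids are perfect. We remove this assumption by adding one block per pyramid. These blocks are empty in the perfect case and at most double the length. We then construct in $O(n^2)$ time, for arbitrary windows, a dominant master sequence with at most $3n$ more positions than the shortest one. The worst-case minimum length is $n^2/4+\Theta(n)$, whereas the master sequence of Dauzère-Pérès and Sevaux can have $n(n+1)/2$ positions. The results also hold for weighted jobs and yield exact mixed-integer programs.

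**Keywords.** Single machine scheduling, tardy jobs, dominance conditions, master sequence, mixed-integer programming.

**Mathematics Subject Classification.** 90B35, 90C11.

## 1. Introduction

Let $V$ be a set of $n$ jobs to be processed without preemption on one machine. Job $j$ has a processing time $p_j>0$ and a window $[r_j,d_j]$ with $r_j<d_j$. A sequence of distinct jobs is *feasible* if these jobs can be processed in that order, each inside its window. Problem $1|r_j|\sum U_j$ asks for a feasible sequence with as many jobs as possible, the other jobs being tardy. In $1|r_j|\sum w_jU_j$, a tardy job $j$ costs $w_j\ge0$. Both problems are strongly NP-hard [11].

Several exact methods start from a *master sequence*. This is a list of jobs, with repetitions, which is computed from the order of the dates and contains an optimal solution as a subsequence. Sequencing then reduces to selecting positions in the list, with one binary variable per position. We ask how short such a list can be, and obtain three results.

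- The dominance theorem of Briand and Ourari [3, Theorem 5.3], stated for perfect pyramids, extends to arbitrary windows once a block is added to each pyramid (Theorem 4.2). Their theorem is a special case.
- For arbitrary windows, a second construction, the *master-ladder sequence*, is dominant (Theorem 5.3).
- For every order of the dates, no dominant master sequence depending only on that order is shorter than the master-ladder sequence by more than $3n$ positions (Theorem 6.4, our main result).

Section 2 reviews earlier work and Section 3 sets the notation. Sections 4 and 5 present the two constructions, and Section 6 proves the lower bound. Section 7 gives the resulting mixed-integer program (MIP) and compares the lengths.

## 2. Related works

Erschler *et al.* [8] introduced tops and pyramids to describe a set of sequences that is dominant when every job must be on time. Their description uses only the order of the dates. When jobs may be tardy, the tops depend on the unknown set of on-time jobs. Briand and Ourari [3] showed that a single master-pyramid sequence still suffices if some optimal solution has all tops on time, or if the windows in each pyramid are totally ordered by inclusion (the perfect case). For other instances, their MIP provides lower and upper bounds.

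For arbitrary windows, the closest result is due to Dauzère-Pérès and Sevaux [5, 6], who introduced master sequences. When the dates are distinct, their sequence has one position per job and one per pair of nested windows, hence up to $n(n+1)/2$ positions. The MIP approach of Detienne [7] also duplicates jobs according to nested pairs. Both approaches can discard positions by using the numerical data. Baptiste and Sadykov [2] treat more general objectives by cutting the horizon into intervals and fixing a job order in each of them. Our blocks play a similar role.

More recently, Kaul *et al.* [10] studied the parameterized complexity of the weighted problem, and the approximation ratio for the number of on-time jobs was improved in [1, 4]. These works address different questions. We know of no earlier lower bound on the length of master sequences, and of no earlier construction proved to be close to the shortest.

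## 3. Master sequences and dominance

The *interval structure* of $V$ is the order of its $2n$ dates, ties included. An *instance* of the structure consists of real dates in that order and positive processing times. A selection $E\subseteq V$ is *feasible* if one of its orderings is feasible. Computing earliest completion times shows that $(j_1,\dots,j_q)$ is feasible if and only if

$$r_{j_a}+p_{j_a}+\dots+p_{j_b}\le d_{j_b}\qquad\text{for all }1\le a\le b\le q. \tag{3.1}$$

In a given schedule, $S_j$ and $C_j$ denote the starting and completion times of $j$.

**Definition 3.1.** A master sequence $\sigma$ is a word over $V$. It is *dominant* if, for every instance of the structure and every feasible selection $E$, some feasible ordering of $E$ is a subsequence of $\sigma$. The minimum length of a dominant master sequence is denoted by $L^*(V)$.

A dominant master sequence contains an optimal sequence for $\sum U_j$ and for $\sum w_jU_j$. Conversely, a word that contains an optimal sequence for $\sum U_j$ in every instance is dominant: given $E$, set $p_j>d_j-r_j$ for $j\notin E$. If every job is required to fit in its window, the converse holds for $\sum w_jU_j$, with weights 1 on $E$ and 0 elsewhere.

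We use two relations between jobs:

$$i\sqsubset j\iff r_j<r_i\text{ and }d_i<d_j,\qquad\qquad i\lhd j\iff r_i<r_j\text{ and }d_i<d_j .$$

Number the jobs, and let $<_r$ and $<_d$ be the lexicographic orders of the triples $(r_j,d_j,j)$ and $(d_j,r_j,j)$. These orders agree on any two jobs with the same release date or the same due date. Hence

$$i\sqsubset j\iff j<_r i\ \text{ and }\ i<_d j. \tag{3.2}$$

The following lemma combines Jackson's rule [9] with its mirror image.

**Lemma 3.2.** *Suppose that the jobs of two disjoint sets $B$ and $A$ are feasibly scheduled inside $[S,C]$, with $r_j\le S$ for $j\in B$ and $d_j\ge C$ for $j\in A$. Then they can be feasibly scheduled inside $[S,C]$ with $B$ first, sorted by $<_d$, and $A$ next, sorted by $<_r$.*

*Proof.* Process $B$ without idle time from $S$, and process $A$ without idle time so that it ends at $C$. The two groups do not overlap, because their total duration is at most $C-S$. A job $j\in B$ and its new predecessors were all processed inside $[S,d_j]$, so $j$ still ends by $d_j$. The argument for $A$ is symmetric. $\square$

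## 4. A master-pyramid sequence for arbitrary windows

We first recall the notions of [3, 8]. A *top* is a minimal job for $\sqsubset$. By (3.2), the orders $<_r$ and $<_d$ agree on the tops, which we list as $t_1,\dots,t_m$. The *pyramid* of $t_k$ is $P_k=\{j: t_k\sqsubset j\}$, and we put $P_0=\emptyset$. Let $\alpha_k$ list $P_k\setminus P_{k-1}$ by $<_r$, and let $\beta_k$ list $P_k$ by $<_d$. The master-pyramid sequence is

$$\sigma_\Delta(V)=\alpha_1t_1\beta_1\cdots\alpha_mt_m\beta_m ,$$

and its length is $n+\sum_k|P_k|$. The structure is *perfect* if $r_i\ge r_j\Leftrightarrow d_i\le d_j$ for any two jobs of the same pyramid.

**Definition 4.1.** Let $\gamma_k$ list, in any order, the jobs $c$ for which there are $a,b\in P_k$ with $a\lhd b$, $a\sqsubset c$ and $b\sqsubset c$. The *completed master-pyramid sequence* is

$$\sigma_\Delta^+(V)=\alpha_1\gamma_1t_1\beta_1\cdots\alpha_m\gamma_mt_m\beta_m .$$

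Every job of $\gamma_k$ belongs to $P_k$, so $|\sigma_\Delta^+(V)|\le n+2\sum_k|P_k|$.

As an example, let jobs $1,\dots,5$ have windows $[0,20]$, $[1,7]$, $[3,9]$, $[4,5]$ and $[11,13]$. The tops are 4 and 5, and the only added block is $\gamma_1=(1)$:

$$\sigma_\Delta^+(V)=(1\,2\,3)\,(1)\,\mathbf 4\,(2\,3\,1)\,\mathbf 5\,(1).$$

**Theorem 4.2.** *For every interval structure, $\sigma_\Delta^+(V)$ is dominant.*

*Proof.* Fix an instance and a feasible selection $E$. Put $Q_k=P_k\cup\{t_k\}$. By (3.2), $j\in Q_k$ if and only if $j\le_r t_k$ and $t_k\le_d j$.

*Step 1: some feasible ordering of $E$ splits into consecutive, possibly empty, blocks $E_1,\dots,E_m$ with $E_k\subseteq Q_k$.*

We start with the exchange argument of [5, 6]. Choose a feasible ordering with the fewest inversions with respect to $<_d$. Call a job a *record* if it is larger for $<_r$ than all its predecessors. Suppose that a non-record $y$ immediately follows $x$. Then $r_y\le S_x$. If $y<_d x$, exchanging the two jobs would preserve feasibility and remove an inversion. So $x<_d y$. It follows that if $b$ is the last record before a non-record $y$, then $y<_r b$ and $b<_d y$, that is, $b\sqsubset y$.

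A record $b$ belongs to some $Q_l$. Label it with the smallest $k$ such that $b\le_r t_k$. Then $k\le l$ and $t_k\le_d t_l\le_d b$, so $b\in Q_k$. Give the same label to the non-records between $b$ and the next record; they belong to $P_k$. The labels are non-decreasing and define the blocks.

*Step 2: any block of consecutive jobs contained in $Q_k$ can be rescheduled, inside its time span, as $XY$ or $XcY$. Here $X,Y\subseteq P_k$ are sorted by $<_r$ and $<_d$ respectively, and $c=t_k$ or $c\in\gamma_k$.*

If the block contains $t_k$, apply Lemma 3.2 separately to the jobs before $t_k$ and to those after it.

Otherwise, note that all windows of the block contain $\theta=r_{t_k}$. By Lemma 3.2, sort the jobs completed by $\theta$ according to $<_r$, giving $X$. Likewise, sort the jobs starting at $\theta$ or later according to $<_d$, giving $Y$. At most one job remains. If there is one, call it $c$. Let $X'$ be the suffix of $X$ formed by the jobs $a$ with $c<_r a$, and let $Y'$ be the prefix of $Y$ formed by the jobs $b$ with $b<_d c$.

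If $d_a\ge C_c$ for all $a\in X'$, Lemma 3.2 turns $X'c$ into $cX'$, and $c$ becomes part of $X$. Symmetrically, if $r_b\le S_c$ for all $b\in Y'$, then $c$ becomes part of $Y$. In the remaining case, there are $a\in X'$ and $b\in Y'$ with $d_a<C_c$ and $r_b>S_c$. By (3.2), $a\sqsubset c$ and $b\sqsubset c$. Moreover $r_a<S_c<r_b$ and $d_a<C_c<d_b$, so $a\lhd b$. Thus $c\in\gamma_k$.

*Step 3.* Apply Step 2 to $E_m,E_{m-1},\dots,E_1$ in turn, with the following adjustment. After $E_k$ has been treated, for $k\ge2$, the jobs of its part $X$ that belong to $P_{k-1}$ are those with $j<_r t_{k-1}$. They form a prefix of the block, and we transfer them to $E_{k-1}$ before treating it. What remains of $E_k$ is a subsequence of $\alpha_k\gamma_kt_k\beta_k$, and the same holds for $k=1$. $\square$

Call four jobs $t,a,b,c$ a *diamond* if $t\sqsubset a\sqsubset c$, $t\sqsubset b\sqsubset c$ and $a\lhd b$. This is the example in [3, Figure 2]. A perfect structure has no diamond, and the three jobs $t,a,b$ alone form a diamond-free structure that is not perfect.

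**Corollary 4.3.** *The sequence $\sigma_\Delta(E)$ is dominant for the structure of $E$, for every nonempty $E\subseteq V$, if and only if $V$ has no diamond.*

*Proof.* Without a diamond, all blocks $\gamma_k$ are empty for every $E$, and Theorem 4.2 applies. Conversely, a diamond has the same structure as the windows $[5,6]$, $[1,7]$, $[4,10]$, $[0,11]$ for $t,a,b,c$. With $p_a=p_b=1$ and $p_c=7$, the only feasible ordering of $\{a,b,c\}$ is $a\,c\,b$. It is not a subsequence of $\sigma_\Delta=c\,a\,b\,t\,a\,b\,c$. $\square$

## 5. The master-ladder sequence

When many tops overlap, pyramids lead to unnecessarily long sequences, even for perfect structures (see Section 7). We therefore replace the tops by another family of jobs.

**Definition 5.1.** A *ladder* is a sequence of jobs $(a_1,\dots,a_s)$, possibly empty, such that $a_i\lhd a_{i+1}$ and $d_{a_i}<r_{a_{i+2}}$ whenever these terms exist.

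Consecutive windows of a ladder may overlap, but the others are disjoint. A job $j$ can be appended to $(a_1,\dots,a_s)$ exactly when

$$r_{a_s}<r_j,\qquad d_{a_s}<d_j,\qquad d_{a_{s-1}}<r_j. \tag{5.1}$$

Here and below, a condition on a nonexistent term is void.

Let $\lambda$ be the maximum length of a ladder. For $1\le k\le\lambda$, let $\tau_k$ be the smallest value of $d_{a_k}$ over all ladders of length $k$. Put $\tau_0=-\infty$ and $\tau_{\lambda+1}=+\infty$. Removing the last job of a ladder shows that $\tau_0<\tau_1<\dots<\tau_{\lambda+1}$. Define

$$h(t)=\max\{k:\tau_k\le t\},\qquad h^-(t)=\max\{k:\tau_k<t\},$$

and set $u(j)=h(r_j)$ and $v(j)=h^-(d_j)$. Then $0\le u(j)\le v(j)\le\lambda$.

**Definition 5.2.** For $0\le k\le\lambda$:

- $A_k$ lists by $<_r$ the jobs with $u(j)\in\{k-1,k\}$ and $v(j)\ge k$;
- $B_k$ lists by $<_d$ the jobs with $u(j)\le k-2$ and $v(j)\ge k$, together with those with $u(j)=k-1$ and $v(j)\in\{k,k+1\}$.

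The *master-ladder sequence* is $\sigma_\Lambda(V)=B_0A_0B_1A_1\cdots B_\lambda A_\lambda$.

For the five jobs of Section 4, the longest ladder is $(2,3,5)$ and $(\tau_1,\tau_2,\tau_3)=(5,9,13)$. The blocks $B_0$ and $A_3$ are empty, and

$$\sigma_\Lambda(V)=(1\,2\,3\,4)\,(2\,3)\,(1\,2\,3)\,(1)\,(5)\,(1).$$

**Theorem 5.3.** *For every interval structure, $\sigma_\Lambda(V)$ is dominant.*

*Proof.* Fix an instance and a feasible schedule of a selection $E$. Say that a ladder $(a_1,\dots,a_s)$ of $V$ *supports* $j\in E$ if

$$r_{a_s}<S_j,\qquad d_{a_s}<C_j,\qquad d_{a_{s-1}}\le S_j. \tag{5.2}$$

Let $\varphi(j)$ be the maximum length of a ladder supporting $j$. Every ladder whose last due date is at most $S_j$ supports $j$. Conversely, (5.2) implies $\tau_s<C_j$ and $\tau_{s-1}\le S_j$. Hence

$$h(S_j)\le\varphi(j)\le\min\{h(S_j)+1,\;h^-(C_j)\}. \tag{5.3}$$

Define the *level* of $j$ as $\ell(j)=\max\{\varphi(j),\,h^-(C_j)-1\}$. Then

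$$u(j)\le h(S_j)\le\ell(j)\le h^-(C_j)\le v(j). \tag{5.4}$$

If $i$ precedes $j$, then $\ell(i)\le h^-(C_i)\le h(S_j)\le\ell(j)$. The jobs of each level are therefore consecutive, and the levels appear in increasing order. It suffices to reschedule the jobs of level $k$, inside their time span, as a subsequence of $B_kA_k$.

By (5.4), every job of level $k$ occurs in $B_k$ or in $A_k$. This settles levels with at most one job. Otherwise, let $x\ne y$ be the first and last jobs of level $k$. We have $k\le h^-(C_x)\le h(S_y)\le k$. Thus $h^-(C_x)=k$, and $\ell(x)=k$ forces $\varphi(x)=k$. Also, $\ell(y)=k$ gives

$$\varphi(y)\le k,\qquad h^-(C_y)\le k+1. \tag{5.5}$$

We claim that every job $j$ of level $k$ satisfies one of the following:

- (B) $j\in B_k$ and $r_j\le S_x$;
- (A) $j\in A_k$ and $d_j\ge C_y$.

*Case $u(j)\le k-2$.* Here $j\in B_k$. Since $\varphi(x)=k$, (5.3) gives $h(S_x)\ge k-1$. So $r_j<\tau_{k-1}\le S_x$, and (B) holds.

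*Case $u(j)=k$.* Here $j\in A_k$. Suppose that $d_j<C_y$. Then $j$ precedes $y$, so $r_j<S_y$. Since $\tau_k\le r_j$, there is a ladder $(a_1,\dots,a_k)$ whose due dates are all at most $r_j$. By (5.1), $j$ can be appended to it. The new ladder supports $y$, because $d_{a_k}\le r_j<S_y$ and $d_j<C_y$. This contradicts (5.5), so (A) holds.

*Case $u(j)=k-1$.* Again $j\in A_k$, so we may assume that $d_j<C_y$. Then $j$ precedes $y$, and $v(j)\le k+1$ by (5.5). Hence $j\in B_k$. Suppose that $r_j>S_x$. Then $j$ follows $x$. Take a ladder $(a_1,\dots,a_k)$ supporting $x$. Since

$$r_{a_k}<S_x<r_j,\qquad d_{a_k}<C_x<d_j,\qquad d_{a_{k-1}}\le S_x<r_j,$$

job $j$ can be appended to it. The new ladder supports $y$, because $r_j<S_y$, $d_j<C_y$ and $d_{a_k}<C_x\le S_y$. This contradicts (5.5), so (B) holds.

The claim is proved, and Lemma 3.2 applied to $[S_x,C_y]$ completes the proof. $\square$

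To bound the length, we associate with each ladder $G$ the number

$$N(G)=\bigl|\{(g,j): g\in G,\ j\in V,\ g\sqsubset j\}\bigr|.$$

**Proposition 5.4.** *There is a ladder $G$ of length $\lambda$ such that $|\sigma_\Lambda(V)|\le N(G)+4n$. The sequence $\sigma_\Lambda(V)$ can be built in $O(n\log n+n\lambda)$ time.*

*Proof.* Choose a longest ladder $G=(g_1,\dots,g_\lambda)$ for which $(d_{g_\lambda},\dots,d_{g_1})$ is lexicographically smallest. We first show that

$$\tau_k\le d_{g_k}<\tau_{k+1}\qquad(1\le k\le\lambda). \tag{5.6}$$

Only the second inequality, for $k<\lambda$, needs an argument. If it fails, some ladder $(a_1,\dots,a_{k+1})$ has $d_{a_{k+1}}\le d_{g_k}$. All its windows end strictly before $r_{g_{k+2}}$, if that job exists. So $(a_1,\dots,a_{k+1},g_{k+2},\dots,g_\lambda)$ is a ladder. As $d_{a_{k+1}}<d_{g_{k+1}}$, this contradicts the choice of $G$.

Now fix $j$, and write $u=u(j)$ and $v=v(j)$. For $u+3\le k\le v-1$, (5.6) gives

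$$r_j<\tau_{u+1}\le\tau_{k-2}\le d_{g_{k-2}}<r_{g_k},\qquad d_{g_k}<\tau_{k+1}\le\tau_v<d_j .$$

The number $n_j$ of jobs $g\in G$ with $g\sqsubset j$ is therefore at least $v-u-3$. By Definition 5.2, job $j$ occurs at most four times if $v-u\le2$, and $v-u+1$ times otherwise. In both cases it occurs at most $n_j+4$ times. Summing over $j$ gives the bound.

To compute the $\tau_k$, let $\rho_k(b)$ be the minimum of $\max\{r_b,d_{a_{k-1}}\}$ over the ladders $(a_1,\dots,a_k)$ with $a_k=b$. Put $\rho_1(b)=r_b$, and let the minimum of an empty set be $+\infty$. With $D_k(b)=\min\{d_a:\rho_k(a)<r_b\}$, condition (5.1) gives

$$\rho_{k+1}(b)=\begin{cases}\max\{r_b,D_k(b)\}&\text{if }D_k(b)<d_b,\\+\infty&\text{otherwise.}\end{cases}$$

Then $\tau_k=\min\{d_b:\rho_k(b)<+\infty\}$. Once the dates are replaced by their ranks, prefix minima give all values $D_k(b)$ in $O(n)$ time for each $k$. Each block $A_k$ or $B_k$ is extracted from a presorted list in $O(n)$ time. $\square$

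## 6. A lower bound on the length of master sequences

Fix any nonempty ladder $G=(g_1,\dots,g_s)$, and put $d_{g_0}=-\infty$ and $r_{g_{s+1}}=+\infty$. We exhibit sequences that every dominant master sequence must contain, and then count the positions they require.

**Definition 6.1.** For $0\le k\le s$, gap $k$ is *open* to a job $j\notin G$ if $r_j<r_{g_{k+1}}$ and $d_{g_k}<d_j$. A *$G$-sequence* is a sequence of distinct jobs

$$j_0\,g_1\,j_1\,g_2\cdots g_s\,j_s,$$

where each $j_k$ is either absent or a job to which gap $k$ is open.

**Lemma 6.2.** *For every $G$-sequence $\pi$, there is an instance of the structure in which $\pi$ is the only feasible ordering of its jobs.*

*Proof.* Start from any dates having the given structure. We mark points on the time axis, derive provisional data from them, and finally restore the structure.

*Marked points.* Assign to $g_k$ a point $\xi_k$ with

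$$\max\{r_{g_k},d_{g_{k-1}}\}<\xi_k<\min\{d_{g_k},r_{g_{k+1}}\}.$$

Such a point exists by Definition 5.1. Put $\xi_0=-\infty$ and $\xi_{s+1}=+\infty$. The $\xi_k$ are strictly increasing, and both $d_{g_k}$ and $r_{g_{k+1}}$ lie between $\xi_k$ and $\xi_{k+1}$.

If $j_k$ is present, then $r_{j_k}<\xi_{k+1}$ and $d_{j_k}>\xi_k$. The open interval $(\xi_k,\xi_{k+1})\cap(r_{j_k},d_{j_k})$ is therefore nonempty. Its left end is smaller than $r_{g_{k+1}}$, and its right end is larger than $d_{g_k}$. Assign to $j_k$ two points $\eta_k<\zeta_k$ of this interval with

$$\eta_k<r_{g_{k+1}},\qquad \zeta_k>d_{g_k}.$$

Every point lies in the interior of the window of its job, and the points appear in the order of $\pi$.

*Provisional data.* Give mass $2^i$ to the $i$-th assigned point from the left. Let $\mu(t)$ be the total mass strictly to the left of $t$. Give each job $j$ of $\pi$ the window $[\mu(r_j),\mu(d_j)]$, and let $p_j$ be the total mass of its points. Processing $\pi$ from time 0 without idle time is feasible, because the points of each job lie inside its original window.

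All provisional dates lie between 0 and the total processing time. Hence every feasible schedule of these jobs starts at 0 and has no idle time. Suppose that another ordering $\pi'$ is feasible. At the first position where the orderings differ, let $\pi$ have job $i$ and $\pi'$ have job $j$. Then $j$ comes after $i$ in $\pi$. In $\pi'$, it starts at $\mu(z)$, where $z$ is the first point of $i$. There are two cases.

- If $j=g_l$, then $i$ is $g_k$ or $j_k$ for some $k<l$. So $z<r_{g_{k+1}}\le r_{g_l}$, which gives $\mu(z)<\mu(r_{g_l})$. Job $j$ starts before its release date.
- If $j=j_l$, then $l\ge1$, and $g_l$ is not in the common prefix of the two orderings. So $g_l$ follows $j$ in $\pi'$. The mass of $\zeta_l$ exceeds the total mass to its left, hence $p_j>\mu(\zeta_l)\ge\mu(d_{g_l})$. Job $g_l$ is late.

Both cases are impossible, so $\pi$ is the only feasible ordering.

*Restoring the structure.* The non-decreasing map $\mu$ may create ties. Let $\operatorname{rk}(t)\in\{1,\dots,2n\}$ be the rank of $t$ among the distinct original dates, and let $K=2n(n+1)$. Replace every original date $t$ by $K\mu(t)+\operatorname{rk}(t)$. These dates have exactly the original structure. Give each job $j$ of $\pi$ the processing time $Kp_j-2n>0$, and give the other jobs processing time 1.

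Consider an inequality (3.1) involving $q\ge1$ jobs of $\pi$. If its slack was the integer $\delta$ for the provisional data, it is now $K\delta+\varepsilon$, where $\varepsilon$ equals $2nq$ plus a difference of two ranks. Since $0<\varepsilon<K$, the inequality holds now exactly when it held before. The feasible orderings are unchanged. $\square$

**Theorem 6.3.** *For every interval structure and every ladder $G$, we have $L^*(V)\ge N(G)+n$.*

*Proof.* Let $\sigma$ be dominant. Every job occurs in $\sigma$, since a single job is a feasible selection in some instance. We may thus assume that $G$ is nonempty. By Lemma 6.2, every $G$-sequence is a subsequence of $\sigma$. Define the *end* of a subsequence as the length of the shortest prefix of $\sigma$ containing it.

Number the jobs outside $G$ from 1 to $n-s$. For $1\le k\le s$ and $0\le i\le n-s$, consider the prefixes $j_0g_1\cdots j_{k-1}g_k$ of $G$-sequences whose jobs outside $G$ belong to $\{1,\dots,i\}$. Let $F(k,i)$ be the largest end of such a prefix, and put $F(0,i)=0$ for the empty prefix. The function $F$ is non-decreasing in $i$. It is also non-decreasing in $k$, because gap $k$ may be left empty. For $k\ge1$, position $F(k,i)$ of $\sigma$ holds $g_k$.

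Suppose that gap $k$ is open to job $i$. Appending $i$ to a prefix that attains $F(k,i-1)$ gives another prefix of a $G$-sequence. Its end is the first position after $F(k,i-1)$ that holds $i$. Call this position $H(k,i)$. It is non-decreasing in $k$, over the gaps open to $i$. If $k<s$, appending $g_{k+1}$ as well shows that

$$F(k+1,i)>H(k,i). \tag{6.1}$$

Now consider a pair with $g_k\sqsubset i$. Then $i\notin G$, and gaps $k-1$ and $k$ are both open to $i$. If $F(k,i)>F(k,i-1)$, charge the pair to $g_k$. Otherwise, (6.1) gives

$$H(k,i)>F(k,i-1)=F(k,i)>H(k-1,i),$$

and we charge the pair to $i$.

The pairs charged to $g_k$ correspond to distinct strict increases of $F(k,\cdot)$, whose values are positions of $g_k$. The pairs charged to $i$ correspond to distinct strict increases of $H(\cdot,i)$, whose values are positions of $i$. A job charged $c$ times therefore occurs at least $c+1$ times. There are $N(G)$ charges in total, so $|\sigma|\ge N(G)+n$. $\square$

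We can now state the main result.

**Theorem 6.4.** *For every interval structure on $n$ jobs, $\sigma_\Lambda(V)$ is dominant, can be built in $O(n^2)$ time, and satisfies*

$$|\sigma_\Lambda(V)|\le L^*(V)+3n\qquad\text{and}\qquad|\sigma_\Lambda(V)|\le\lfloor n^2/4\rfloor+4n .$$

*For every $n$, some structure has $L^*(V)\ge\lfloor n^2/4\rfloor+n$.*

*Proof.* Dominance and the running time are given by Theorem 5.3 and Proposition 5.4. Applying Theorem 6.3 to the ladder $G$ of Proposition 5.4 gives the first inequality. No two jobs of a ladder are nested, so $N(G)\le\lambda(n-\lambda)\le\lfloor n^2/4\rfloor$, which gives the second. For the last statement, place $\lfloor n/2\rfloor$ pairwise disjoint windows strictly inside each of the other $\lceil n/2\rceil$ windows. The disjoint windows form a ladder with $N(G)=\lfloor n^2/4\rfloor$. $\square$

The lower bound is attained on a natural class of structures.

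**Corollary 6.5.** *If $V$ has no diamond and its tops form a ladder, then $\sigma_\Delta(V)$ is a shortest dominant master sequence.*

*Proof.* It is dominant by Corollary 4.3, and its length is $n+N(G)$ for $G=(t_1,\dots,t_m)$. $\square$

Theorem 6.3 also shows that the doubling of the length in Section 4 is asymptotically unavoidable. Take $s$ triples $t,a,b$ with $t\sqsubset a$, $t\sqsubset b$ and $a\lhd b$, placed in disjoint time intervals. Add $s$ jobs whose windows strictly contain them all. Then $|\sigma_\Delta(V)|=s^2+6s$. The $2s$ jobs $a,b$ form a ladder, so $L^*(V)\ge2s^2+4s$.

## 7. An exact MIP formulation and its size

As in [5], any dominant master sequence yields an exact MIP. Let $L$ be its length and $[q]$ the job in position $q$. Shift time so that all release dates are non-negative, and put $D=\max_jd_j$ and $T_0=0$.

$$\min\ \sum_{j\in V}w_j\Bigl(1-\sum_{q:[q]=j}x_q\Bigr)$$

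$$\text{s.t.}\ \begin{cases}
\sum_{q:[q]=j}x_q\le1, & j\in V,\\
T_q\ge T_{q-1}+p_{[q]}x_q, & 1\le q\le L,\\
T_q\ge(r_{[q]}+p_{[q]})x_q, & 1\le q\le L,\\
T_q\le D-(D-d_{[q]})x_q, & 1\le q\le L,\\
x_q\in\{0,1\},\ T_q\in\mathbb R, & 1\le q\le L.
\end{cases}$$

A solution gives a feasible schedule by processing $[q]$ during $[T_q-p_{[q]},T_q]$ whenever $x_q=1$. Conversely, a feasible subsequence gives a solution: let $T_q$ be the completion time of the last job selected up to position $q$, or 0 if there is none. By dominance, the optimal value is that of $1|r_j|\sum w_jU_j$. The model has $L$ binary variables and $O(L)$ nonzero coefficients.

Table 1 compares the lengths on three families with distinct dates.

**Table 1.** Lengths of master sequences (expected lengths in the last row).

| Structure | Sequence of [5, 6] | $\sigma_\Delta$ of [3] | $\sigma_\Lambda$ |
|---|---|---|---|
| $n$ nested windows | $n(n+1)/2$ | $2n-1$ | $3n-2$ |
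| $n/2$ tops with a common point, inside $n/2$ nested windows | $3n^2/8+O(n)$ | $n^2/4+n$ | at most $4n$ |
| Independent uniform endpoints | $n+n(n-1)/6$ | no dominance guarantee | $O(n^{3/2})$ |

Whenever all windows share a point, $\lambda\le2$ and each job occurs at most four times in $\sigma_\Lambda$. This applies to the second family, which is perfect. The master-ladder sequence can thus save a factor of order $n$ over both earlier sequences, even under the hypothesis of [3].

In the third family, two given windows are nested with probability $1/3$. Moreover, $k$ given windows are pairwise disjoint with probability $1/(1\cdot3\cdots(2k-1))\le1/k!$. The probability that some $k$ windows are pairwise disjoint is therefore at most $\binom nk/k!\le(e^2n/k^2)^k$. Alternate windows of a ladder are disjoint, so taking $k=\lceil3\sqrt n\rceil$ gives $\lambda\le6\sqrt n$ except with probability $e^{-\Omega(\sqrt n)}$. The table entry follows from $|\sigma_\Lambda(V)|\le n(\lambda+4)$.

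As the first row shows, $\sigma_\Lambda$ is not always the shortest of the available sequences. One can build each dominant one and keep the shortest. These comparisons concern model size only, and no computational experiments are reported.

## Conclusion

The perfect-pyramid assumption of [3] can be removed by at most doubling the length of the master-pyramid sequence, and the factor two is asymptotically necessary. Replacing tops by ladders gives, for every interval structure, a dominant master sequence within $3n$ positions of the shortest.

The lower bound concerns master sequences that depend only on the order of the dates, so the numerical data may allow further reductions. Their effect on the MIP remains to be tested. It is also left open whether $L^*(V)$ can be computed exactly in polynomial time.
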